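\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf Switching Observers with One Gain per Mode:\\ The Achievable Rates under Designed Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the decay rates that a switching Luenberger observer with one constant gain per mode can achieve for a continuous-time switched linear system, when a periodic schedule is designed together with the gains. The state matrix may depend on the mode, and no mode needs to be detectable. The modes are visited cyclically, with residence times in prescribed open intervals that may be arbitrarily narrow. Using rank computations, we extract an autonomous switched system, the fixed part, which no gain can change. The main result is that the supremal rate of the observer equals the supremal rate of the fixed part. In particular, every rate is achievable if and only if two rank conditions hold. The corresponding theorem for state feedback and a separation principle follow.
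\end{abstract}

\section{Introduction}

A camera shared by several targets, or a sensor that works in only one configuration of a machine, reveals only part of the state at any given time. The simplest estimator for such a system is a copy of the plant with one constant correction gain for each mode \cite{Alessandri}. For a single mode, the capability of this estimator is classical: the observable part of the error can be made to decay at any rate, and the rest cannot be changed \cite{Luenberger,Wonham}.

When every mode is observable, high gains give any decay rate under a dwell-time constraint \cite{Li,Cheng}. When no mode is observable, switching can still reveal the state, and this property has an algebraic characterization \cite{SunGeLee}. The observer of Tanwani, Shim and Liberzon \cite{Tanwani} exploits it by collecting information over several switching intervals and resetting the estimate. Kalman filters exploit it by integrating a Riccati equation.

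Sakha and Kamalapurkar \cite{Sakha} proposed to reach the same goal with Luenberger gains computed offline. They consider two jointly observable output channels, a common state matrix, and residence times that are bounded above and below. Their setting is the starting point of this paper. With a common state matrix, the channels can be handled one after another in a triangular form (Sec.~\ref{s:common}). With mode-dependent state matrices, the unobservable subspace of one mode is moved by the others, and this approach is no longer available.

The dual question, whether a switched system can be stabilized by a switching signal together with linear feedback, is treated at length by Sun and Ge \cite{SunGe}. Controllability is not sufficient if each mode has only one gain. Sufficient conditions have been obtained by averaging \cite{Xie05}, for classes that remain stable as the gain is increased \cite{Artstein}, for third-order systems \cite{Sun20}, and in discrete time with several gains per mode \cite{Xie09}. For discrete-time systems under arbitrary, externally imposed switching, arbitrarily fast stabilization was recently characterized in \cite{Picchiotti}. To our knowledge, no necessary and sufficient condition has been available for general continuous-time systems with one gain per mode and a designed schedule.

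In this paper, we give such a condition in every dimension and for any number of modes and outputs. We identify a \emph{fixed part} of the error dynamics, which contains the jointly unobservable part and can be strictly larger. Its role resembles that of the fixed modes of decentralized control \cite{Wang}. We then prove that it is the only obstruction. If the fixed part decays faster than a given rate under some admissible periodic schedule, then so does the entire error, for suitable gains, after that schedule is modified during an arbitrarily small fraction of the time. The modified schedule keeps the order of the modes and the bounds on the residence times, so fast switching is never needed.

The proof uses the gains to contract volumes of a suitable dimension, and uses the residence times to convert volume contraction into norm contraction. The conversion adapts the mixing of singular directions used by Bochi and Viana \cite{BochiViana} and Bochi and Morris \cite{BochiMorris}, who are free to perturb the matrices themselves. Here only the residence times vary. The main work is to construct constant gains for which these variations suffice. For this we also use the link between semigroups and invariant cones \cite{Rocio}, and the separation of root spaces familiar from bilinear control \cite{Jurdjevic}.

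\section{Problem Statement}

Consider the switched linear system
\begin{equation}\label{e:plant}
\dot x(t)=A_{\rho(t)}x(t)+B_{\rho(t)}u(t),\qquad y(t)=C_{\rho(t)}x(t),
\end{equation}
where $x(t)\in\R^n$ and $\rho(t)\in\{1,\dots,m\}$, with $m\ge2$. The matrices are real and known, and some of the $C_i$ may be zero. The system is \emph{jointly observable} if no nonzero subspace of $\bigcap_i\ker C_i$ is invariant under all $A_i$.

Fix numbers $0\le\underline h_i<\bar h_i<\infty$. A switching signal is \emph{admissible} if it satisfies the following conditions.

\smallskip\noindent
\textbf{(A1) Cyclic order:} the modes are visited in the order $1,2,\dots,m,1,2,\dots$.

\smallskip\noindent
\textbf{(A2) Residence times:} the length of each visit to mode $i$ lies in $(\underline h_i,\bar h_i)$.

\smallskip
A \emph{cycle} is therefore a point $h$ of the box $\mathcal H\coloneqq\prod_i(\underline h_i,\bar h_i)$, and it lasts less than $\bar\tau\coloneqq\sum_i\bar h_i$. A \emph{word} is a finite sequence of cycles. Repeating a nonempty word gives a periodic admissible signal, called a \emph{schedule}.

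The observer and its error $\tilde x\coloneqq\hat x-x$ satisfy
\begin{align}
\dot{\hat x}&=A_\rho\hat x+B_\rho u+L_\rho(y-C_\rho\hat x),\label{e:observer}\\
\dot{\tilde x}&=\Lambda_\rho\tilde x,\qquad \Lambda_i\coloneqq A_i-L_iC_i.\label{e:error}
\end{align}
The same gain $L_i$ is used at every visit to mode $i$. We write $\Lambda(L)=(\Lambda_1,\dots,\Lambda_m)$.

For a tuple $\Theta=(\Theta_1,\dots,\Theta_m)$ and a schedule $\rho$ of period $T$, let $\Phi$ be the transition matrix of $\dot z=\Theta_\rho z$ over one period. With $r(\cdot)$ denoting the spectral radius, the \emph{rate} is
\[
\eta(\Theta,\rho)\coloneqq-\frac1T\ln r(\Phi).
\]
A tuple of dimension zero has rate $+\infty$. If $\eta(\Theta,\rho)>\eta_0$, then $\|z(t)\|\le\kappa e^{-\eta_0(t-t_0)}\|z(t_0)\|$ for some $\kappa$ and all $t\ge t_0$. Periodicity does not lower the supremal rate, since a long initial word of a nonperiodic signal can be repeated.

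The objective is to determine for which $\eta_0$ there are gains $L$ and a schedule $\rho$ such that $\eta(\Lambda(L),\rho)>\eta_0$.

\section{Preliminaries}

The norm is Euclidean. A subspace is \emph{invariant} for a tuple if it is invariant for each member. The \emph{Krylov space} of $(F,G)$ is $\sum_{l\ge0}F^l\im G$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

We write $W^{[d]}$ for the action of $W$ on the exterior power $\wedge^d\R^n$, with $W^{[0]}=1$. The map $W\mapsto W^{[d]}$ is multiplicative. The eigenvalues and singular values of $W^{[d]}$ are the $d$-fold products, over distinct indices, of those of $W$. For a column $v$ and a row $f$, the matrix $(W+cvf)^{[d]}$ is affine in $c$. The Lie algebra $\mathfrak{sl}_n$ of traceless matrices acts irreducibly on $\wedge^d\R^n$ and on its dual.

\begin{lemma}[Standard facts]\label{l:facts}\leavevmode
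\begin{itemize}
\item[(a)] If $\mathcal V\neq0$ is the Krylov space of $(F,G)$, then it is the Krylov space of $(F+GK,b)$ for some $K$ and some $b\in\im G$ \cite{Heymann}.
\item[(b)] If $(F,G)$ is controllable, there is a sequence of gains $K$ along which $e^{(F+GK)t}\to0$ for every $t>0$ \cite{Pait}, \cite[Lem.~A.2]{Sakha}.
\item[(c)] If $Q$ preserves a closed convex cone that has nonempty interior and contains no line, then $r(Q)$ is an eigenvalue of $Q$ \cite{Birkhoff}.
\item[(d)] If all corresponding products of two real tuples of equal dimension have equal traces, then the tuples have the same irreducible subquotients, up to similarity \cite[\S7]{Lam}.
\end{itemize}
\end{lemma}

\begin{definition}[Close schedules]
Let $0<\theta<1$. A schedule $\rho$ of period $T$ is \emph{$\theta$-close} to a schedule $\rho_0$ if one period of $\rho$ contains disjoint intervals, each of length at least $1/\theta$ and of total length at least $(1-\theta)T$, on each of which $\rho$ agrees with a time shift of $\rho_0$.
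\end{definition}

\begin{lemma}[Rates of close schedules]\label{l:close}
If $\eta(\Theta,\rho_0)>\eta_0$ and $\theta$ is sufficiently small, then $\eta(\Theta,\rho)>\eta_0$ for every $\rho$ that is $\theta$-close to $\rho_0$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\section{Decomposition of the Error Dynamics}

It is convenient to transpose the error dynamics. Put
\[
F_i\coloneqq A_i^\top,\quad G_i\coloneqq C_i^\top,\quad K_i\coloneqq-L_i^\top,\quad F_i^K\coloneqq F_i+G_iK_i=\Lambda_i^\top.
\]
Let $\mathcal R_i$ be the Krylov space of $(F_i,G_i)$, and let $\mathcal R$ be the smallest invariant subspace of $(F_i)$ that contains every $\im G_i$. These subspaces do not change when $F_i$ is replaced by $F_i^K$. Joint observability means that $\mathcal R=\R^n$.

Let $q_i$ be the characteristic polynomial of $A_i$ on the unobservable subspace $\mathcal R_i^\perp$ of $(A_i,C_i)$, with $q_i=1$ if this subspace is zero. By the Cayley--Hamilton theorem,
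\begin{equation}\label{e:range}
\im q_i(F_i^K)\subseteq\mathcal R_i\quad\text{for every }K.
\end{equation}
Let $\mathcal U(K)$ be the largest invariant subspace of $(F_i^K)$ in $\mathcal R$ on which every $q_i(F_i^K)$ vanishes. As in the Kalman rank test,
\begin{equation}\label{e:U}
\mathcal U(K)=\mathcal R\cap\bigcap_{i,P}\ker\big(q_i(F_i^K)P\big),
\end{equation}
where $P$ ranges over the products of fewer than $n$ factors $F_j^K$, including the empty product.

\begin{definition}[Fixed part]
Let $n_0\coloneqq\min_K\dim\mathcal U(K)$. A gain $K^0$ is \emph{regular} if $\dim\mathcal U(K^0)=n_0$ and each $q_i(F_i^{K^0})$ is invertible on $\mathcal R_i$. For a regular gain, in a basis adapted to $\mathcal U(K^0)\subseteq\mathcal R\subseteq\R^n$, write
\begin{equation}\label{e:blocks}
F_i^{K^0}=\begin{bmatrix}F_i^-&*&*\\0&\bar F_i&*\\0&0&F_i^+\end{bmatrix},\qquad
G_i=\begin{bmatrix}*\\ \bar G_i\\0\end{bmatrix}.
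\end{equation}
The \emph{fixed part} is the tuple $\Theta_i\coloneqq\diag(F_i^-,F_i^+)^\top$. The system \emph{has no fixed part} if this tuple has dimension zero.
\end{definition}

Regularity is generic, by \eqref{e:U} and pole placement. Although $\mathcal U(K)$ moves with $K$, the next theorem shows that the rates of $\Theta$ do not depend on the regular gain chosen.

\begin{theorem}[Fixed-part decomposition]\label{t:decomp}
For every gain $K$, the tuple $(F_i^K)$ has an invariant subspace in $\mathcal R$, of dimension $n_0$, on which every product $F_{i_1}^K\cdots F_{i_s}^K$ has the same trace as $F_{i_1}^-\cdots F_{i_s}^-$. Moreover, the middle system $(\bar F_i,\bar G_i)$, with Krylov spaces $\bar{\mathcal R}_i$, has the following properties.
\begin{itemize}
\item[(P1)] No proper invariant subspace of $(\bar F_i)$ contains every $\im\bar G_i$.
\item[(P2)] For generic $\bar K$, every nonzero invariant subspace of $(\bar F_i+\bar G_i\bar K_i)$ has nonzero intersection with some $\bar{\mathcal R}_i$.
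\end{itemize}
\end{theorem}

\begin{proof}
We restrict all matrices to $\mathcal R$.

\smallskip
\textit{Step 1 (factorization).}
Regard the entries of $K$ as indeterminates. Over the field $\R(K)$ of rational functions, \eqref{e:U} defines an invariant subspace of dimension $n_0$. Let $X_i$ be the matrices of the restrictions to it. For $s\times s$ matrices $Z_1,\dots,Z_m$ of further indeterminates, block triangularity gives
\[
\chi\coloneqq\det\Big(I-\sum_iZ_i\otimes F_i^K\Big)=\chi_1\chi_2,\qquad
\chi_1\coloneqq\det\Big(I-\sum_iZ_i\otimes X_i\Big).
\]
Both factors belong to $\R(K)[Z]$ and equal $1$ at $Z=0$. By Gauss's lemma, there is $\alpha\in\R(K)$ such that $\alpha\chi_1$ and $\alpha^{-1}\chi_2$ are polynomial in $K$. Setting $Z=0$ shows that $\alpha$ and $\alpha^{-1}$ are polynomials. Thus $\alpha$ is constant and $\chi_1,\chi_2\in\R[K,Z]$.

\smallskip
\textit{Step 2 (degree count).}
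Let $b\ne0$ be a column of $G_i$, and let $k$ be the corresponding row of $K_i$. Since $Z_i\otimes bk$ has rank at most $s$, the total degree of $\chi$ in $k$ is at most $s$.

Set $Z_i=zI$ and $Z_j=0$ for $j\ne i$. Then $\chi$ becomes $\det(I-zF_i^K)^s$. This has degree exactly $s$ in $k$, because $\tr F_i^K$ contains the term $kb$. The factor $\chi_1$ becomes $\det(I-zX_i)^s$, which is independent of $K$ because $q_i(X_i)=0$. Hence $\chi_2$ has degree at least $s$ in $k$, and so the unspecialized factor $\chi_1$ has degree zero in $k$. Rows that correspond to zero columns do not occur in $\chi$. Therefore $\chi_1$ is independent of $K$.

\smallskip
\textit{Step 3 (traces).}
Given $i_1,\dots,i_s$, set $Z_i=z\sum_{a:\,i_a=i}e_ae_{a+1}^\top$, with indices modulo $s$. Then $\chi_1=\det(I-z^sX_{i_1}\cdots X_{i_s})$, so the trace of this product is constant. For generic real $K$, this constant is the trace on $\mathcal U(K)$.

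For arbitrary $K$, take generic gains tending to $K$ and a limit of their subspaces in the compact Grassmannian. The limit is invariant, has dimension $n_0$, lies in $\mathcal U(K)$, and has the same traces. For $K=K^0$ it equals $\mathcal U(K^0)$. This proves the first assertion.

\smallskip
\textit{Step 4 (middle system).}
Property (P1) follows from the definition of $\mathcal R$. Let $\mathcal V\supsetneq\mathcal U(K^0)$ be invariant for $(F_i^{K^0})$. By maximality, $q_i(F_i^{K^0})\mathcal V\ne0$ for some $i$. This space lies in $\mathcal R_i$, and regularity gives $\mathcal R_i\cap\mathcal U(K^0)=0$. Thus, at $\bar K=0$, no nonzero invariant subspace of the middle system is annihilated by all $q_i(\bar F_i+\bar G_i\bar K_i)$. This is a full-rank condition on a polynomial matrix, so it holds for generic $\bar K$. Since \eqref{e:range} passes to the middle system, (P2) follows.
\end{proof}

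\section{Geometric Properties of the Cycle Matrices}\label{s:geometry}

The results of this section will be applied to the middle system. We omit the bars and write $n\ge1$ for its dimension. The transposed transition matrices of a cycle $h$ and of a word $\mathbf h=(h^1,\dots,h^N)$ are
\[
\Psi(h)\coloneqq e^{F_1^Kh_1}\cdots e^{F_m^Kh_m},\qquad
\Psi(\mathbf h)\coloneqq\Psi(h^1)\cdots\Psi(h^N).
\]
For a set $\mathcal G$ of matrices, $\mathcal G^N$ denotes the set of products of $N$ of its elements.

\begin{lemma}[Generic Lie algebra]\label{l:lie}
Suppose that (P1) and (P2) hold and that no pair $(F_i,G_i)$ is controllable. Then, for generic $K$, the Lie algebra generated by $F_1^K,\dots,F_m^K$ contains $\mathfrak{sl}_n$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

A large Lie algebra is not enough. The residence times are positive and may be nearly constant, so all cycle matrices may preserve a common cone. The following property excludes this obstruction in degree $d$.

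\begin{definition}[Indefinite sets]
Let $\mathcal D_d(\mathcal G)$ be the set of finite nonnegative combinations of matrices $V^{[d]}\otimes W^{[d]}$ with $V,W\in\mathcal G^N$, where $N\ge1$ may vary from term to term. The set $\mathcal G$ is \emph{$d$-indefinite} if some $Q\in\mathcal D_d(\mathcal G)$ does not have $r(Q)$ as an eigenvalue.
\end{definition}

Note that $\mathcal D_d(\mathcal G)$ is closed under multiplication.

\begin{lemma}[Connecting words]\label{l:connect}
Suppose that the Lie algebra generated by the $F_i^K$ contains $\mathfrak{sl}_n$ and that $\Psi(\mathcal H)$ is $d$-indefinite. Then there is $N_0$ such that, for all $\xi\in\wedge^d\R^n$ and $\phi\in(\wedge^d\R^n)^*$, some word $\mathbf v$ of at most $N_0$ cycles satisfies $\phi\,\Psi(\mathbf v)^{[d]}\xi=0$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{lemma}[From volume contraction to norm contraction]\label{l:mix}
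Let $1\le D\le n$, and suppose that the conclusion of Lemma~\ref{l:connect} holds, with a common $N_0$, for all $1\le d<D$. Let $W$ be invertible with $r(W^{[D]})<1$. Then there is $\ell$ such that, for every sufficiently large $j$, there are words $\mathbf v_1,\dots,\mathbf v_{\ell-1}$ of at most $N_0$ cycles each with
\begin{equation}\label{e:mix}
\big\|W^j\Psi(\mathbf v_1)W^j\cdots\Psi(\mathbf v_{\ell-1})W^j\big\|<1.
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The next lemma is the central step. A rank-one gain in a single mode provides both the volume contraction and the indefiniteness, however small $\mathcal H$ is.

\begin{lemma}[Rank-one gain construction]\label{l:gain}
Suppose that no proper invariant subspace of $(F_1,\dots,F_m)$ contains the vector $b$. Let $\mathbf h$ be a nonempty word. Then there are a row $k$, an integer $D\in\{1,\dots,n\}$, and a word $\mathbf h'$ of at most $n$ cycles such that the cycle matrices of $(F_1,\dots,F_{m-1},F_m+bk)$ satisfy
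\begin{equation}\label{e:good}
r\big(\Psi(\mathbf h\mathbf h')^{[D]}\big)<1,\qquad
\Psi(\mathcal H)\text{ is $d$-indefinite for all }1\le d<D.
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\section{Main Results}

\begin{theorem}[Achievable rates]\label{t:main}
Let $\Theta$ be the fixed part of \eqref{e:plant}.
\begin{itemize}
\item[(i)] For all gains $L$ and all schedules $\rho$, one has $\eta(\Lambda(L),\rho)\le\eta(\Theta,\rho)$.
\item[(ii)] Let $\eta_0\in\R$, and let $\rho_0$ be a schedule with $\eta(\Theta,\rho_0)>\eta_0$. For every $\theta\in(0,1)$, there are gains $L$ and a schedule $\rho$, $\theta$-close to $\rho_0$, such that $\eta(\Lambda(L),\rho)>\eta_0$.
\end{itemize}
Consequently, with $\rho$ ranging over the periodic signals that satisfy (A1) and (A2),
\begin{equation}\label{e:main}
\sup_{L}\ \sup_\rho\ \eta(\Lambda(L),\rho)=\sup_\rho\ \eta(\Theta,\rho).
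\end{equation}
\end{theorem}

In particular, the observer \eqref{e:observer} can be made exponentially convergent if and only if some schedule stabilizes the fixed part.

\begin{proof}
\textit{Step 1 (upper bound).}
Expand the exponentials in power series. By Theorem~\ref{t:decomp}, all powers of the transposed period matrix have the same traces on the invariant subspace given there as they have for $(F_i^-)$. The eigenvalues therefore agree. The action on $\R^n/\mathcal R$ does not depend on the gains. Hence every eigenvalue of the period matrix of $\Theta$ is an eigenvalue of that of $\Lambda(L)$, which proves (i).

\smallskip
\textit{Step 2 (reduction to the middle system).}
Decrease $\theta$ so that Lemma~\ref{l:close} applies to $\Theta$. Gains of the form $K_i=K_i^0+[\,0\ \ \bar K_i\ \ 0\,]$ preserve the triangular form \eqref{e:blocks} and its outer diagonal blocks. It suffices to give the middle block a rate above $\eta_0$ with a schedule that is $\theta$-close to $\rho_0$. If that block is empty, there is nothing to prove. Adding $\eta_0I$ to every $\bar F_i$ preserves (P1) and (P2), so we may assume that $\eta_0=0$. We now use the notation of Sec.~\ref{s:geometry}.

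If some $(F_i,G_i)$ is controllable, Lemma~\ref{l:facts}(b) gives the result with $\rho=\rho_0$. Assume that none is. By (P1), some $G_i$ is nonzero. Rates and closeness are unaffected by time shifts, so we may relabel the modes cyclically and assume that $G_m\ne0$.

\smallskip
\textit{Step 3 (choice of the gains).}
Let $\mathbf w$ be a word that generates $\rho_0$, and let $T_0$ be its duration. Choose $p$ with $pT_0\ge\max\{1,2n\bar\tau\}/\theta$.

Choose a gain as in Lemma~\ref{l:lie}. The resulting tuple has no nontrivial invariant subspace. Apply Lemma~\ref{l:gain} to this tuple, to a nonzero $b\in\im G_m$, and to $\mathbf h=\mathbf w^p$. The term $bk$ is realized by a change of $K_m$, so we obtain gains that satisfy \eqref{e:good}. Both properties in \eqref{e:good} survive small changes of all the gains, by continuity and Lemma~A.1(a). We may therefore assume that the conclusion of Lemma~\ref{l:lie} holds as well. The gains are fixed from now on.

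\smallskip
\textit{Step 4 (choice of the schedule).}
Put $\mathbf g=\mathbf w^p\mathbf h'$. Lemmas~\ref{l:connect} and~\ref{l:mix} apply with $W=\Psi(\mathbf g)$. For large $j$, the word
\[
\mathbf g^j\mathbf v_1\mathbf g^j\cdots\mathbf v_{\ell-1}\mathbf g^j
\]
has a transition matrix of norm less than one. It therefore generates a schedule $\rho$ of positive rate. Each copy of $\mathbf w^p$ lasts at least $1/\theta$. The fraction of the period outside these copies is at most
\[
\frac{n\bar\tau}{pT_0}+\frac{N_0\bar\tau}{jpT_0},
\]
which is less than $\theta$ for large $j$. Thus $\rho$ is $\theta$-close to $\rho_0$.
\end{proof}

\begin{theorem}[Arbitrary decay rates]\label{t:arbitrary}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The system has no fixed part.
\item[(b)] The system is jointly observable and, for some $L$ (equivalently, for generic $L$), no proper invariant subspace of $\Lambda(L)$ contains every $\im q_i(\Lambda_i)$.
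\item[(c)] Either some pair $(A_i,C_i)$ is observable, or some $C_i$ is nonzero and, for some $L$, the tuple $\Lambda(L)$ has no nontrivial invariant subspace.
\item[(d)] For every $\eta_0$, there are gains $L$ and a schedule $\rho$ with $\eta(\Lambda(L),\rho)>\eta_0$.
\item[(e)] For every $\eta_0$, there are gains $L$ such that each initial error gives $\|\tilde x(t)\|=O(e^{-\eta_0t})$ under some switching signal. The signal may depend on the initial error and need not be admissible.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (b) is the transpose of the conditions $\mathcal R=\R^n$ and $n_0=0$, so it is equivalent to (a). If (a) holds, the middle system is the whole system, and Lemma~\ref{l:lie} gives (c).

Assume (c). If $(A_i,C_i)$ is observable, then $\mathcal R=\R^n$ and $q_i=1$, which gives (a). In the other case, the nonzero invariant subspace $\mathcal R$ equals $\R^n$, and Theorem~\ref{t:decomp} gives $n_0\in\{0,n\}$. The value $n$ would make every $\tr\Lambda_i$ independent of $L$, which is impossible when $C_i\ne0$. Thus (a) holds.

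Theorem~\ref{t:main} shows that (a) implies (d), and (d) implies (e). If (a) fails, Theorem~\ref{t:decomp} and Lemma~\ref{l:facts}(d) give a tuple $(S_i)$ of positive dimension that is a subquotient of $\Lambda(L)$ for every $L$. A nonzero solution in this subquotient cannot decay faster than $e^{-t\max_i\|S_i\|}$ under any signal. Hence (e) fails.
\end{proof}

Thus the possibility of arbitrary rates does not depend on the order of the modes or on the residence-time intervals. A finite table of gains removes the second condition in (b).

\begin{corollary}[Finite gain tables]\label{c:table}
Allow the gain of mode $i$ in the $k$th cycle to depend on $k$ modulo $n$. Then every rate is achievable by suitable gains and a schedule if and only if \eqref{e:plant} is jointly observable.
\end{corollary}

\begin{proof}
No gain affects errors in $\mathcal R^\perp$, which proves necessity. For sufficiency, regard $n$ consecutive cycles as one cycle of a system with $nm$ modes. Choose $i$ with $G_i\ne0$, a basis of rows $w_1,\dots,w_n$ with $w_aG_i\ne0$, and a real $\lambda$ with $q_i(\lambda)\ne0$. Choose the gain of the $a$th copy of mode $i$ so that $w_a$ is a left eigenvector with eigenvalue $\lambda$. Then $\mathcal U(K)\subseteq\bigcap_a\ker w_a=0$, and Theorem~\ref{t:arbitrary} applies.
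\end{proof}

Transposing and reversing time shows that Theorem~\ref{t:main} also holds for the state feedback $u=\Gamma_\rho x$. The \emph{feedback fixed part} is $\diag(F_i^-,F_i^+)$, computed from $(F_i,G_i)=(A_i,B_i)$.

\begin{corollary}[Separation principle]
The closed loop formed by \eqref{e:plant}, \eqref{e:observer} and $u=\Gamma_\rho\hat x$ has rate above $\eta_0$ for some $\Gamma$, $L$ and schedule if and only if some schedule gives both fixed parts a rate above $\eta_0$.
\end{corollary}

\begin{proof}
In the coordinates $(x,\tilde x)$, the closed loop is triangular with diagonal blocks $A_i+B_i\Gamma_i$ and $\Lambda_i$. Necessity follows from Theorem~\ref{t:main}(i). For sufficiency, first apply the feedback version of Theorem~\ref{t:main}(ii), taking $\theta$ so small that $\Theta$ keeps a rate above $\eta_0$. Then apply Theorem~\ref{t:main}(ii) to the resulting schedule, taking $\theta$ so small that $(A_i+B_i\Gamma_i)$ keeps a rate above $\eta_0$. Lemma~\ref{l:close} permits both choices.
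\end{proof}

\section{Examples}

\subsection{A Common State Matrix}\label{s:common}

Let $A_i=A$ for all $i$, and suppose that the system is jointly observable, as in \cite{Sakha}. The eigenvalues of $\frac1m\sum_i\Lambda_i=A-\frac1m\sum_iL_iC_i$ can be assigned freely. Theorem~\ref{t:decomp} therefore gives $n_0=0$, and there is no fixed part.

In this case the schedule need not be designed, as one sees from the multi-sensor decomposition of \cite{Mitra}. Put $\mathcal N_0=\R^n$ and $\mathcal N_i=\bigcap_{j\le i}\mathcal R_j^\perp$, and choose $\im L_i\subseteq\mathcal N_{i-1}$. All $\Lambda_j$ are then block triangular, and the only diagonal block that $L_i$ affects is $\mathcal N_{i-1}/\mathcal N_i$, which channel $i$ observes. Lemma~\ref{l:facts}(b) gives any rate for a given schedule.

Some restriction of this kind is needed. The convergence proof in \cite{Sakha} uses orthogonally embedded gains, and treats the observable coordinates of the inactive channel as unaffected by the active gain. That step can fail. Take $A=I_2$, $C_1=[\,1\ \ 0\,]$, $C_2=[\,1\ \ 1\,]/\sqrt2$, $h_1=h_2=1/2$ and $L_i=\gamma C_i^\top$. The design inequalities of \cite{Sakha} hold for large $\gamma$. However, the period matrix tends to $e(I-C_2^\top C_2)(I-C_1^\top C_1)$, which has spectral radius $e/2>1$. Our proofs do not use that convergence result.

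\subsection{An Observable System with a Fixed Part}

The following is the dual of a type of example known in feedback design \cite{SunGe}. Let $m=n\ge3$, $A_1=0$ and $C_1=e_1^\top$. For $i\ge2$, let $A_i=e_1e_i^\top$ and $C_i=0$. The system is jointly observable. Nevertheless, $w\tilde x$ is constant for every row $w$ with $we_1=wL_1=0$. The fixed part is the zero tuple of dimension $n-2$. Such a row exists for every table of fewer than $n-1$ gains, so the table size in Corollary~\ref{c:table} is optimal to within one.

\subsection{A System That Needs Unequal Cycles}

Let $n=4$ and $m=3$, with
\[
A_1=0,\quad A_2=e_1e_3^\top+e_2e_4^\top,\quad A_3=e_1e_2^\top+e_3e_4^\top,\quad C_1=e_1^\top,\quad C_2=C_3=0.
\]
The matrices $A_2$ and $A_3$ commute. The vector $h_2e_2-h_3e_3$ is annihilated by $C_1$ and by $h_2A_2+h_3A_3$. Hence no average of the modes is detectable, and no observer converges if a single cycle is repeated.

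However, the rows $C_1$, $C_1A_2$, $C_1A_3$ and $C_1A_2A_3$ are independent. For $L_1=e_1+e_4$, the range of $q_1(\Lambda_1)=\Lambda_1^3$ is spanned by $L_1$, and the vectors $L_1$, $A_2L_1$, $A_3L_1$ and $A_2A_3L_1$ are independent. By Theorem~\ref{t:arbitrary}(b), every rate is achievable with a single nonzero gain and arbitrarily small periodic variations of the residence times.

\subsection{Discussion}

A gain drawn from a distribution with a density is regular with probability one. Given such a gain, $\mathcal R$ and $\mathcal U(K^0)$ are obtained from subspace iterations that stop within $n$ steps. The fixed part can therefore be computed with polynomially many exact arithmetic operations.

The results do not bound the gains, the period or the overshoot, and these may be large when $\mathcal H$ is small. They concern a designed schedule; the last example shows that convergence cannot be expected under every admissible one. When a fixed part is present, \eqref{e:main} reduces observer design to the stabilization of an autonomous switched system. That problem is not solved here, and it cannot be avoided, since it is the case $C_i=0$.

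\section{Conclusion}

We characterized the rates achievable by switching Luenberger observers with one constant gain per mode and a designed cyclic schedule. The error dynamics have a fixed part that no gain can change. The remainder can be made arbitrarily fast within any prescribed open residence-time intervals. This gives a rank test for arbitrary rates, a bound on the size of gain tables, and a separation principle. Bounds on the period and on noise amplification, and the case of externally imposed residence times, are left for future work.

\section{Appendices}

\subsection{Auxiliary Lemmas}

\noindent\textbf{Lemma A.1.} (\textit{Persistence of indefiniteness.})
\begin{itemize}
\item[(a)] Suppose that $\mathcal G$ is $d$-indefinite and that each of its elements is a limit, as $s\to\infty$, of elements of $T_s\mathcal G_sT_s^{-1}$. Then $\mathcal G_s$ is $d$-indefinite for large $s$.
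\item[(b)] A set is $d$-indefinite if a subset of its $N$-fold products is.
\item[(c)] A set of matrices in a common block triangular form is $d$-indefinite if the set of their block diagonal parts is. Appending a zero diagonal block preserves $d$-indefiniteness.
\end{itemize}

\begin{proof}
The matrices $Q$ for which $r(Q)$ is not an eigenvalue form an open set that is invariant under similarity. An element of $\mathcal D_d(\mathcal G)$ is a polynomial in finitely many elements of $\mathcal G$. This proves (a). Part (b) follows from the definition. Block diagonal parts are limits of simultaneous diagonal rescalings, so (a) gives the first claim in (c). Appending a zero block only adds zero eigenvalues to $Q$, and $r(Q)>0$ whenever $r(Q)$ is not an eigenvalue.
\end{proof}

\noindent\textbf{Lemma A.2.} (\textit{Rank-one pencils.})
Let $W(c)=W_0+cvf$. Suppose that, as $c\to+\infty$, one eigenvalue is asymptotic to a nonzero multiple of $c$ and at least $d-1$ others have nonzero limits. Then $\{W(c):c\in\R\}$ is $d$-indefinite.

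\begin{proof}
Write $W(c)^{[d]}=W_0^{[d]}+cZ$. The hypothesis gives $r(Z)=\lim c^{-1}r(W(c)^{[d]})>0$. Choose a real polynomial $\pi(z)=\sum_{l\ge1}\pi_lz^l$ that equals $-1$ at every nonzero eigenvalue of $Z\otimes Z$. The matrices
\[
Q_\pm\coloneqq c^{-2}\,W(c)^{[d]}\otimes W(\pm c)^{[d]}
\]
belong to $\mathcal D_d$ and tend to $\pm Z\otimes Z$. Thus $\sum_{\pi_l\ne0}|\pi_l|\,Q_{\operatorname{sgn}\pi_l}Q_+^{l-1}$ belongs to $\mathcal D_d$ and tends to $\pi(Z\otimes Z)$. The limit has spectral radius $1$ and spectrum in $\{0,-1\}$. The claim follows by taking $c$ large.
\end{proof}

\subsection{Proofs of Lemmas from the Main Text}

\begin{proof}[Proof of Lemma~\ref{l:close}]
Choose $\eta_0<\eta_1<\eta(\Theta,\rho_0)$. There is $\kappa\ge1$ such that every transition matrix of $\rho_0$ over a time $t$ has norm at most $\kappa e^{-\eta_1t}$. One period of $\rho$ contains at most $\theta T$ of the intervals in the definition of closeness. Hence
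\[
\eta(\Theta,\rho)\ge\eta_1-\theta\big(\ln\kappa+|\eta_1|+\max_i\|\Theta_i\|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lie}]
The conclusion says that some $n^2-1$ iterated brackets are linearly independent. It is therefore generic as soon as it holds for one gain.

\smallskip
\textit{Step 1 (eigenvectors).}
Call mode $i$ \emph{active} if $r_i\coloneqq\dim\mathcal R_i>0$. By Lemma~\ref{l:facts}(a), after a preliminary gain, $\mathcal R_i$ is the Krylov space of $(F_i,b_i)$ for some $b_i\in\im G_i$. For each active mode, take as parameters real numbers $\lambda_{i1},\dots,\lambda_{ir_i}$ and a row $f_i$ such that
\[
f_iF_i^lb_i=0\quad(l<r_i-1),\qquad f_iF_i^{r_i-1}b_i=1.
\]
The parameters range over an affine space. Generically, the $\lambda_{ia}$ are distinct and are not eigenvalues of $F_i$. Choose $K_i$ with $G_iK_i=-b_if_i\prod_a(F_i-\lambda_{ia}I)$. Then $\lambda_{ia}$ is a simple eigenvalue of $F_i^K$, with left and right eigenvectors
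\[
w_{ia}=f_i\prod_{c\ne a}(F_i-\lambda_{ic}I),\qquad v_{ia}=(\lambda_{ia}I-F_i)^{-1}b_i.
\]
The $v_{ia}$ form a basis of $\mathcal R_i$, and the restrictions of the $w_{ia}$ form a basis of its dual.

Varying $f_i$ adds to $w_{ia}$ an arbitrary row that annihilates $\mathcal R_i$. Permuting the $\lambda_{ic}$ permutes the $w_{ic}$. Hence the possible values of $w_{ia}$ span all rows, and generically
\begin{equation}\label{e:g1}
w_{ia}v_{jc}\ne0\quad\text{for all active }i\ne j\text{ and all }a,c.
\end{equation}
Suppose that $i$ is the only active mode. By (P1), some $F_j$ with $j\ne i$ does not preserve the proper subspace $\mathcal R_i$. The vectors $(\lambda I-F_i)^{-1}b_i$ span $\mathcal R_i$, so $F_jv_{ic}\notin\mathcal R_i$ for generic $\lambda_{ic}$. Varying $f_i$ then shows that, generically,
\begin{equation}\label{e:g2}
w_{ia}F_jv_{ic}\ne0\quad\text{for all }a,c.
\end{equation}
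Finally, fix an active mode $i_0$ and put $\lambda=\lambda_{i_01}$. Generically,
\begin{equation}\label{e:g3}
\lambda-\mu\notin\{\mu'-\mu'',\ \mu'-\lambda\}
\end{equation}
for all eigenvalues $\mu,\mu',\mu''$ of $F_{i_0}^K$ other than $\lambda$. All these spectral properties persist under small changes of $K$. We may thus assume that $K$ also has the property in (P2).

\smallskip
\textit{Step 2 (irreducibility).}
Let $\mathcal V\ne0$ be invariant. By (P2), it meets some $\mathcal R_j$ and hence contains some $v_{jc}$. It is preserved by the spectral projectors of each $F_i^K$. If there are at least two active modes, two applications of \eqref{e:g1} show that $\mathcal V$ contains every $v_{ia}$. If there is only one, \eqref{e:g2} gives the same conclusion. By (P1), $\mathcal V=\R^n$.

\smallskip
\textit{Step 3 (root spaces).}
Let $\mathfrak g$ be the Lie algebra. Let $v,w$ be eigenvectors for $\lambda$ with $wv=1$. The space of matrices is the direct sum of
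\[
\{xw:wx=0\},\qquad\{vy:yv=0\},\qquad\{T:Tvw=vwT\}.
\]
The map $T\mapsto[F_{i_0}^K,T]$ preserves these summands and, by \eqref{e:g3}, has disjoint spectra on them. Hence $\mathfrak g$ is the sum of its intersections with them.

Let $\mathcal E=\{x\in\ker w:xw\in\mathfrak g\}$. The first two parts of $\mathfrak g$ map $\R^n$ into $\R v+\mathcal E$. If $T$ is in the third part, then $Tv=\alpha v$ and $[T,xw]=(Tx-\alpha x)w$ for some $\alpha$, so $T$ preserves $\R v+\mathcal E$. By Step~2, $\mathcal E=\ker w$. The transposed argument shows that $\mathfrak g$ contains the second summand as well. The first two summands generate $\mathfrak{sl}_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:connect}]
Let $\mathcal G=\Psi(\mathcal H)$, and let $\xi$ and $\phi$ have unit norm. By analyticity, the span of $\{V^{[d]}\xi:V\in\mathcal G^N\}$ does not change if the residence times range over all real numbers. These spans therefore increase with $N$. They stabilize at a subspace that is invariant under every $(e^{F_i^Kt})^{[d]}$, which by irreducibility is $\wedge^d\R^n$. Likewise, the rows $\phi V^{[d]}$ with $V\in\mathcal G^N$ span the dual space for large $N$.

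Suppose that there is no $N$ for which $V\mapsto\phi V^{[d]}\xi$ takes both signs on $\mathcal G^N$. Then
\[
(\phi\otimes\phi)\,Q\,(\xi\otimes\xi)\ge0\qquad\text{for all }Q\in\mathcal D_d(\mathcal G).
\]
Let $\mathcal K$ be the closure of $\mathcal D_d(\mathcal G)(\xi\otimes\xi)$. This convex cone is invariant under $\mathcal D_d(\mathcal G)$. It spans the tensor product, so it has nonempty interior. It contains no line, because the functionals $(\phi\otimes\phi)Q$ are nonnegative on it and span the dual space. Lemma~\ref{l:facts}(c) now contradicts $d$-indefiniteness.

Thus both signs occur for some $N$. The same $N$ works for nearby pairs $(\phi,\xi)$, so compactness gives a uniform bound $N_0$. Since $\mathcal H^N$ is connected, the function has a zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mix}]
For an invertible $P$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, put $a_d(P)=\ln\|P^{[d]}\|$. For $1\le d<D$, the singular value decomposition gives
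\[
P^{[d]}=e^{a_d(P)}(\xi\phi+R),\qquad\|\xi\|=\|\phi\|=1,\qquad\|R\|=\sigma_{d+1}/\sigma_d\le1.
\]
Choose $V=\Psi(\mathbf v)$, with at most $N_0$ cycles, such that $\phi V^{[d]}\xi=0$. Then
\[
\|(PVP)^{[d]}\|\le3\|V^{[d]}\|\,e^{2a_d(P)}\sigma_{d+1}/\sigma_d.
\]
The possible matrices $V$ form a bounded set. Hence, for a constant $c_0$ independent of $P$,
\begin{equation}\label{e:average}
a_d(PVP)\le a_{d-1}(P)+a_{d+1}(P)+c_0,\qquad a_l(PVP)\le2a_l(P)+c_0\quad\text{for all }l.
\end{equation}

Call $(\alpha_0,\dots,\alpha_D)$, with $\alpha_0=0$, \emph{attainable} if there are $\ell$ and a sequence of products $P_j$ of the form in \eqref{e:mix} with $\limsup_ja_l(P_j)/(\ell j)\le\alpha_l$ for all $l\le D$. The vector $\alpha_l=\ln r(W^{[l]})$ is attainable with $\ell=1$, and it has $\alpha_D<0$. By \eqref{e:average}, attainability is preserved, with $\ell$ doubled, when one entry $\alpha_d$ with $0<d<D$ is replaced by $(\alpha_{d-1}+\alpha_{d+1})/2$.

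Make these replacements in the order $d=1,\dots,D-1$. If all deviations $\alpha_d-d\alpha_D/D$ were at most $E\ge0$, the $d$th is afterwards at most $(1-2^{-d})E$. Finitely many such sweeps therefore give $\alpha_1<0$, which proves \eqref{e:mix}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gain}]
Call a matrix-valued map $\Psi$ on $\mathcal H$, possibly with singular values, \emph{good} if it satisfies \eqref{e:good} for some $D$ and $\mathbf h'$ as in the statement. By Lemma~A.1(a), if a pointwise limit of maps is good, then so are all late terms of the sequence. Write
\[
\Psi(h)=M(h)\,e^{(F_m+bk)h_m},\qquad M(h)\coloneqq e^{F_1h_1}\cdots e^{F_{m-1}h_{m-1}}.
\]
We use induction on $n$. For $n=1$, take $D=1$ and let $kb\to-\infty$. For $n\ge2$ there are three cases.

\medskip
\noindent\textbf{Case 1: $b$ is an eigenvector of each of $F_1,\dots,F_{m-1}$.}
In coordinates $(\bar x,x_n)$ with $b=e_n$,
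\[
F_i=\begin{bmatrix}\bar F_i&0\\ *&*\end{bmatrix}\quad(i<m),\qquad
F_m=\begin{bmatrix}\bar F_m&\bar b\\ *&*\end{bmatrix}.
\]
If $\bar{\mathcal V}$ contains $\bar b$ and is invariant for $(\bar F_i)$, then $\bar{\mathcal V}\times\R$ contains $b$ and is invariant for $(F_i)$. The induction hypothesis therefore applies and gives a row $\bar k$ with a good map $\bar\Psi$.

Replace $x_n$ by $\zeta=x_n-\bar k\bar x$, and choose $k$ so that $\dot\zeta=-\omega\zeta$ in mode $m$. For $t>0$, as $\omega\to\infty$,
\[
e^{(F_m+bk)t}\to\diag\big(e^{(\bar F_m+\bar b\bar k)t},0\big).
\]
Thus $\Psi$ tends to a block triangular map with diagonal blocks $\bar\Psi$ and $0$. This map is good by Lemma~A.1(c).

\medskip
\noindent\textbf{Case 2: Case 1 does not hold, and $F_mb\notin\R b$.}
By analyticity, there is $h^*\in\mathcal H$ such that $M=M(h^*)$ satisfies $Mb\notin\R b$. Choose a row $f$ with
\[
fb=0,\qquad fF_mb=1,\qquad fMb\ne0,\qquad fM^{-1}b\ne0.
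\]
For $\gamma>0$, use the coordinates $y_1=fx$, $y_2=f(F_m+\gamma I)x$ and $z=Tx\in\R^{n-2}$, where $\ker T=\operatorname{span}(b,F_mb)$. In these coordinates $b=(0,1,0)$. For any $\omega>0$, we can choose $k$ so that mode $m$ reads
\[
\dot y_1=-\gamma y_1+y_2,\qquad\dot y_2=-\omega^2y_1-\gamma y_2,\qquad\dot z=Qz+gy_1.
\]
Here $g$ is independent of $\omega$, and $Q$ is independent of both $\omega$ and $\gamma$. The trace of mode $m$ is $\tr Q-2\gamma$. Fix $\gamma$ so large that $\det\Psi(\mathbf h)<1$, and take $D=n$ and $\mathbf h'$ empty.

Let $\omega\to\infty$ along multiples of $2\pi/h_m^*$. For fixed $c\in\R$, the residence time $t=h_m^*-c/\omega^2$ is eventually admissible, and $\cos\omega t\to1$, $-\omega\sin\omega t\to c$. The contribution of $y_1$ to $z(t)$ tends to zero by the Riemann--Lebesgue lemma. The corresponding cycle matrices therefore tend to
\[
W(c)=W_0(I+cbf),\qquad W_0=M\diag\big(e^{-\gamma h_m^*}I_2,\,e^{Qh_m^*}\big).
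\]
By the choice of $f$, both $fW_0b$ and $fW_0^{-1}b$ are nonzero. Moreover,
\[
\det(\lambda I-W(c))=\det(\lambda I-W_0)-c\,\psi(\lambda),\qquad
\psi(\lambda)=f\operatorname{adj}(\lambda I-W_0)W_0b.
\]
The polynomial $\psi$ has degree $n-1$. It has a simple root at zero, since $fb=0$ and $fW_0^{-1}b\ne0$. As $c\to\infty$, one eigenvalue of $W(c)$ is thus asymptotic to $c\,fW_0b$, and $n-2$ others have nonzero limits. By Lemmas~A.2 and~A.1(a), for large $\omega$ the set $\Psi(\mathcal H)$ is $d$-indefinite for all $1\le d<n$.

\medskip
\noindent\textbf{Case 3: $F_mb=\alpha b$ for some $\alpha$.}

\smallskip
\textit{Step 1 (projection limit).}
Let $\kappa'$ be a row with $\kappa'b=1$, and put $k=-\kappa'(F_m+\omega I)$. In mode $m$, the quantity $\kappa'x$ then decays at rate $\omega$, and the flow modulo $b$ is unchanged. As $\omega\to\infty$, the map $\Psi$ tends to
\[
\Psi_\infty(h)=M(h)(I-b\kappa')e^{F_mh_m}.
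\]
It suffices to make $\Psi_\infty$ good.

Fix an admissible $h_m^*$ for which $\lambda\mapsto e^{\lambda h_m^*}$ is injective on the spectrum of $F_m$. Then $F_m$ is a polynomial in $e^{F_mh_m^*}$. On the slice $h_m=h_m^*$ of $\mathcal H$,
\[
\Psi_\infty(h)=E(h)(I-b\kappa),\qquad E(h)\coloneqq M(h)e^{F_mh_m^*},
\]
where $\kappa=e^{-\alpha h_m^*}\kappa'e^{F_mh_m^*}$ is an arbitrary row with $\kappa b=1$.

\smallskip
\textit{Step 2 (volume contraction).}
Let $\mathcal C(h)$ be the Krylov space of $(E(h),b)$, and let $\nu$ be its maximal dimension on the slice. Choose $h^*$ in the slice so that $\mathcal C\coloneqq\mathcal C(h^*)$ has dimension $\nu$.

If $\nu<n$, we can also require that some partial derivative $\partial_iE(h^*)$ with $i<m$ does not preserve $\mathcal C$. Indeed, otherwise all derivatives of the vectors $E(h)^lb$ would lie in $\mathcal C(h)$ wherever $\dim\mathcal C(h)=\nu$. Then $\mathcal C(h)$ would be constant on an open subset of the slice. By analyticity, this subspace would be invariant under $E(h)$ for all real $h_1,\dots,h_{m-1}$. It would be invariant under $e^{F_mh_m^*}$, and hence under every $F_i$, contrary to the hypothesis.

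Write $\R^n=\mathcal C\oplus\mathcal Y$. Let $E_c$ and $J$ be the two invertible diagonal blocks of $E(h^*)$, and put $b'=E_cb$. The pair $(E_c,b')$ is controllable. Choose $\kappa_c$ so that
\[
S\coloneqq E_c-b'\kappa_c=E_c(I-b\kappa_c)
\]
is nilpotent. Since $S$ is singular, $\kappa_cb=1$. The vectors $b',Sb',\dots,S^{\nu-1}b'$ form a basis of $\mathcal C$.

For every extension $\kappa$ of $\kappa_c$, the matrix $\Psi_\infty(h^*)^\nu$ annihilates $\mathcal C$. Take $D=n-\nu+1$, and let $\mathbf h'$ consist of $\nu$ copies of $h^*$. Then $\Psi_\infty(\mathbf h\mathbf h')^{[D]}=0$. If $\nu=n$, the proof is complete. Otherwise, it remains to choose the extension so that $\Psi_\infty(\mathcal H)$ is $d$-indefinite for $1\le d\le n-\nu$.

\smallskip
\textit{Step 3 (magnifying the time variations).}
We have $E(h^*+\tau e_i)=(I+\tau\Delta+O(\tau^2))E(h^*)$, where the block $P:\mathcal C\to\mathcal Y$ of $\Delta$ is nonzero. Take $\kappa=(\kappa_c,-s\kappa_0)$ and $\tau=c/s$, and conjugate by $T_s=\diag(I,sI)$. As $s\to\infty$, the cycle matrices tend to
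\begin{equation}\label{e:gc}
g(c)=(I+c\hat P)g_0,\qquad
\hat P=\begin{bmatrix}0&0\\P&0\end{bmatrix},\qquad
g_0=\begin{bmatrix}S&b'\kappa_0\\0&J\end{bmatrix},\qquad c\in\R.
\end{equation}
By Lemma~A.1(a), it suffices to choose $\kappa_0$ so that $\{g(c)\}$ is $d$-indefinite for $1\le d\le n-\nu$.

Put $p_l=PS^lb'$. We claim that
\begin{equation}\label{e:identity}
\sum_{l<\nu}J^{-l}p_l=0.
\end{equation}
To see this, take $\kappa_0=0$ and $c=1$. The space $\mathcal C(h)$ has dimension at most $\nu$, contains $E(h)b$, and is invariant under $\Psi_\infty(h)$. Conjugating and passing to the limit shows that the vectors
\[
g(1)^a(b',p_0)=\Big(S^ab',\ \sum_{l\le a}J^{a-l}p_l\Big),\qquad a=0,\dots,\nu,
\]
are dependent. Their first components are independent for $a<\nu$ and zero for $a=\nu$. The last vector must therefore vanish, which gives \eqref{e:identity}.

\smallskip
\textit{Step 4 (an irreducible block).}
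Let $\mathcal Y'$ be the Krylov space of $(J,P)$, and let $\mathcal Y''$ be a maximal proper $J$-invariant subspace of $\mathcal Y'$. Require that $\kappa_0$ vanish on $\mathcal Y''$. The subspaces $\mathcal Y''\subset\mathcal C\oplus\mathcal Y'$ are then invariant under every $g(c)$. In the resulting triangular form, the two outer diagonal blocks are constant and invertible. We denote their direct sum by $J_0$.

The middle block has the form \eqref{e:gc} with $\mathcal Y$ replaced by $\mathcal Z=\mathcal Y'/\mathcal Y''$. We keep the notation $g(c),g_0,J,P,p_l$ for this block. Here $P\ne0$ and \eqref{e:identity} still holds. Either $\dim\mathcal Z=1$, or $\mathcal Z\cong\mathbb C$ and $J$ is multiplication by a nonreal number $\mu$. By Lemma~A.1(c), it suffices to treat the matrices $\diag(g(c),J_0)$.

Let $j<\nu$ be the largest index with $p_j\ne0$. By \eqref{e:identity}, $j\ge1$. Choose $\kappa_0$ with $\kappa_0J^{-1}p_j\ne0$, and define
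\[
H\coloneqq\sum_{l\le j}p_l\kappa_0J^{-1-l}.
\]
By \eqref{e:identity}, $\tr(HJ^a)=0$ for every integer $a$. The upper right block of $g_0^a$ is $Y_a=\sum_{l<a}S^lb'\kappa_0J^{a-1-l}$. Thus
\begin{equation}\label{e:PY}
PY_a=HJ^a\quad(a>j),\qquad PY_j=HJ^j-p_j\kappa_0J^{-1}.
\end{equation}

\smallskip
\textit{Step 5 (the case $H=0$).}
The range of $PS^j$ is spanned by $p_j$, and $PS^{j+1}=0$. By \eqref{e:PY}, we have $\hat Pg_0^{j+1}=0$ and $\hat Pg_0^j=vf$, where
\[
v=(0,p_j),\qquad fv=-\kappa_0J^{-1}p_j\ne0,\qquad fg_0=0.
\]
Consider the $j$-fold products $g(c)g_0^{j-1}=g_0^j+cvf$. The row $f$ is a left eigenvector with eigenvalue $c\,fv$. On $\ker f$, the matrix agrees with $g_0^j$ and has $\dim\mathcal Z$ nonzero eigenvalues. Including $J_0^j$, there are $n-\nu$ constant nonzero eigenvalues. Lemmas~A.2 and~A.1(b) give $d$-indefiniteness for $1\le d\le n-\nu$.

\smallskip
\textit{Step 6 (the case $H\ne0$).}
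Since $\tr H=0$, we have $\mathcal Z\cong\mathbb C$. Since also $\tr(HJ)=0$, the map $H$ is conjugate-linear. Rescale $\kappa_0$ so that $H^2=I$. Then $H$ is a reflection. The $\nu$-fold product $g(c)g_0^{\nu-1}$ annihilates $\mathcal C$ and induces $(I+cH)J^\nu$ on $\mathcal Z$. By Lemma~A.1, it suffices to treat
\[
V(c)=\diag\big((I+cH)J^\nu,\ J_0^\nu\big)\in\R^{(n-\nu)\times(n-\nu)}.
\]
We have $\det(I+cH)=1-c^2$. For $d=n-\nu$, the scalar $V(0)^{[d]}\otimes V(2)^{[d]}$ is therefore negative, which proves $d$-indefiniteness.

For $d<n-\nu$, consider $V(c)V(1)$. Its first block is $(I+cH)J^\nu(I+H)J^\nu$. Because $I+H$ has rank one, this block has rank at most one and is affine in $c$ with a rank-one coefficient. The coefficient of $c$ in its trace is
\[
\tr(HJ^{2\nu})+\tr(HJ^\nu HJ^\nu)=2|\mu|^{2\nu}\ne0.
\]
The second block supplies $n-\nu-2\ge d-1$ constant nonzero eigenvalues. Lemmas~A.2 and~A.1(b) complete the proof.
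\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alessandri} A. Alessandri and P. Coletta, ``Design of Luenberger observers for a class of hybrid linear systems,'' in \emph{Hybrid Systems: Computation and Control}, Springer, 2001.

\bibitem{Luenberger} D. G. Luenberger, ``Observing the state of a linear system,'' \emph{IEEE Trans. Mil. Electron.}, vol.~8, 1964.

\bibitem{Wonham} W. M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, 1967.

\bibitem{Li} Z. G. Li, C. Y. Wen, and Y. C. Soh, ``Observer-based stabilization of switching linear systems,'' \emph{Automatica}, vol.~39, 2003.

\bibitem{Cheng} D. Cheng, L. Guo, Y. Lin, and Y. Wang, ``Stabilization of switched linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.

\bibitem{SunGeLee} Z. Sun, S. S. Ge, and T. H. Lee, ``Controllability and reachability criteria for switched linear systems,'' \emph{Automatica}, vol.~38, 2002.

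\bibitem{Tanwani} A. Tanwani, H. Shim, and D. Liberzon, ``Observability for switched linear systems: Characterization and observer design,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{Sakha} M. S. Sakha and R. Kamalapurkar, ``Switching observers for linear systems: Beyond individual observability,'' arXiv:2608.10298, 2026.

\bibitem{SunGe} Z. Sun and S. S. Ge, \emph{Switched Linear Systems: Control and Design}. Springer, 2005.

\bibitem{Xie05} G. Xie and L. Wang, ``Periodical stabilization of switched linear systems,'' \emph{J. Comput. Appl. Math.}, vol.~181, 2005.

\bibitem{Artstein} Z. Artstein and J. Ronen, ``On stabilization of switched linear systems,'' \emph{Syst. Control Lett.}, vol.~57, 2008.

\bibitem{Sun20} Z. Sun, ``Feedback stabilization of third-order switched linear control systems,'' \emph{IEEE Control Syst. Lett.}, vol.~4, 2020.

\bibitem{Xie09} G. Xie and L. Wang, ``Periodic stabilizability of switched linear control systems,'' \emph{Automatica}, vol.~45, 2009.

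\bibitem{Picchiotti} F. Picchiotti, T. Alves Lima, and A. Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.

\bibitem{Wang} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.

\bibitem{BochiViana} J. Bochi and M. Viana, ``The Lyapunov exponents of generic volume-preserving and symplectic maps,'' \emph{Ann. of Math.}, vol.~161, 2005.

\bibitem{BochiMorris} J. Bochi and I. D. Morris, ``Continuity properties of the lower spectral radius,'' \emph{Proc. London Math. Soc.}, vol.~110, 2015.

\bibitem{Rocio} O. G. do Rocio, L. A. B. San Martin, and A. J. Santana, ``Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups,'' \emph{J. Dyn. Control Syst.}, vol.~12, 2006.

\bibitem{Jurdjevic} V. Jurdjevic and I. Kupka, ``Control systems on semi-simple Lie groups and their homogeneous spaces,'' \emph{Ann. Inst. Fourier}, vol.~31, 1981.

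\bibitem{Heymann} M. Heymann, ``Comments `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.

\bibitem{Pait} F. M. Pait and A. S. Morse, ``A cyclic switching strategy for parameter-adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.

\bibitem{Birkhoff} G. Birkhoff, ``Linear transformations with invariant cones,'' \emph{Amer. Math. Monthly}, vol.~74, 1967.

\bibitem{Lam} T. Y. Lam, \emph{A First Course in Noncommutative Rings}, 2nd ed. Springer, 2001.

\bibitem{Mitra} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\end{thebibliography}
\end{document}
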